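# A Second Welfare Theorem for Message Passing on Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-convex resource allocation, prices may fail to support an optimal allocation. We show that on sparse random networks, the message-passing equilibria of Moallemi and Van Roy nearly always succeed. Consider a random network with fixed degrees and $n$ activities, whose bounded utilities depend on a fixed number of consumption levels and are chosen independently of the network. With high probability, an optimal allocation is supported by a message-passing equilibrium after a total subsidy of $O(n^{1-c})$, for a constant $c>0$. Prices, even nonlinear and personalized ones, can require order $n$. If activities choose from menus with independent uniform values, no subsidy is needed: once $O(n^{1-c/2})$ activities are suitably assigned, the rest have an exact equilibrium that supports a near-optimal allocation. For every network in which each activity uses boundedly many resources, we determine the worst-case subsidy up to constant factors. It is the fractional cycle cover number for messages, and the integral one for prices.

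*Key words:* message-passing algorithms; min-sum algorithm; resource allocation; non-convex optimization; random graphs

## 1. Introduction

Message-passing algorithms often do well on problems that linear programming relaxations describe poorly. Their theory mostly explains the opposite situation. Guarantees of optimality typically concern trees, matchings, flows, or other settings in which a relaxation is tight. In those settings, prices would have served as well.

Moallemi and Van Roy (2011) proposed messages as a replacement for prices in non-convex resource allocation. They defined a message-passing equilibrium and proved that one exists for Lipschitz utilities. They also proved a local optimality property, assuming that the equilibrium leaves no manager indifferent. Their existence theorem does not say that the managers' choices can be made consistent with each other, let alone optimal. That messages can support an optimum when prices cannot is shown there by example.

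For convex problems, the corresponding fact about prices is the second welfare theorem: every optimum is supported by an equilibrium. It survives approximately without convexity when each resource is shared by many small activities (Starr, 1969). The following situation is covered by neither result.

**Example 1. (A Large Network of Thin Markets)** *A communication network has many links. Each link is shared by a few users, and each user needs a fixed rate on every link of its route. No user becomes negligible to its links as the network grows. The duality gap can therefore remain proportional to the number of users.*

We prove a second welfare theorem for such systems, with messages in place of prices and with long cycles in place of convexity. We measure distance from exact support by the subsidy that managers must be offered for accepting their bundles. Our contributions are as follows:

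1. *We show that messages support optimal allocations on random networks, up to a polynomially small subsidy per activity.* The degrees are fixed. The utilities are bounded, depend on a fixed number of consumption levels, and are chosen before the network. Nothing is assumed about concavity, correlation decay, or tightness of a relaxation.

2. *We obtain exact equilibria for all but a polynomially small fraction of activities.* This holds on the same networks, for menus with independent uniform values. In a natural rate control problem of this kind, prices clear the market only after a constant fraction of users is removed.

3. *We determine the worst-case subsidy on every network.* Up to factors depending only on the number of resources per activity, messages pay for a fractional cover of the cycles, and prices pay for an integral cover.

4. *We show how to reach market-clearing equilibria.* Local reallocations improve any feasible allocation until it meets our subsidy bound for general networks, up to a chosen tolerance. Ordinary message passing, suitably initialized, then converges to supporting messages.

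These results do not say that every equilibrium is good, or that message passing from zero finds the optimum.

The closest work is of three kinds. First, Weiss and Freeman (2001) and Wainwright et al. (2004) showed that fixed points without ties give locally optimal solutions. Our results run in the converse direction. Fixed points that encode an optimum are known for binary submodular models (Tarlow et al., 2011), where the relaxation is tight; see also Weiss et al. (2007). Sanghavi et al. (2009) give a small example in which it is not tight.

Second, the zero-temperature cavity method (Mézard and Parisi, 2003) postulates that optima of sparse random problems are described by min-sum fixed points. At positive temperature, Coja-Oghlan and Perkins (2019) proved that the Gibbs measure decomposes into states whose cavity marginals approximately solve the sum-product equations, with an average error that vanishes at an unspecified rate. We treat the optimum itself and obtain a polynomial rate. Our messages, however, need not equal the true cavity values.

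Third, our subsidies resemble the endowment effect of Babaioff et al. (2018), who support local optima of submodular auctions by prices after doubling the value of owned items. The subsidies here vanish on average, and complementarities are allowed.

Sections 2 and 3 set out the problem and the solution concept. Section 4 contains the main results. Section 5 concerns algorithms, and Section 6 applies the results to rate control. Proofs are in the appendices.

## 2. Problem Formulation

There is a set $\mathcal A$ of $n$ activities and a set $\mathcal R$ of resources. Activity $a$ uses a set $\mathcal R(a)$ of at most $k$ resources. Resource $r$ has capacity $b_r\ge0$ and serves the activities $\mathcal A(r)$. The *dependency graph* $\mathcal D$ joins $a$ to each $r\in\mathcal R(a)$, and this edge carries a quantity $x_{ar}\in\mathcal X_r\triangleq[0,b_r]$. The system manager solves

$$
\text{maximize}\quad U(x)\triangleq\sum_{a}u_a(x_{\mathcal R(a)})\qquad\text{subject to}\quad \sum_{a\in\mathcal A(r)}x_{ar}\le b_r,\quad\forall r. \tag{2.1}
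$$

Let $U^*$ be the optimal value. Utilities are bounded functions of nonnegative bundles, and need not be continuous or concave. We write

$$
u_a(\zeta)=\sum_{r\in\mathcal R(a)}s_{ar}(\zeta_r)+h_a(\zeta),\qquad 0\le h_a\le\kappa_a, \tag{2.2}
$$

and call $\kappa_a$ the *coupling* of $a$. The range of $u_a$ is always a valid choice, and separable utilities allow $\kappa_a=0$.

A utility has *$q$ levels* if each argument has a set of $q$ levels, including $0$, such that rounding the arguments down to levels does not change the utility. With such utilities, every optimal allocation rounds down to an optimal allocation that consists of levels.

**Example 2. (Menus)** *Activity $a$ has bundles $\beta_{a,0}=0,\beta_{a,1},\dots,\beta_{a,q-1}$, with values $z_{a,0}=0,z_{a,1},\dots,z_{a,q-1}$. Its utility is $u_a(\zeta)=\max\{z_{a,j}:\beta_{a,j}\le\zeta\}$, which has $q$ levels. Inelastic rate control is the case $q=2$: user $a$ earns $z_a$ if it receives rate $w_a$ on each of its links.*

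## 3. Solution Concept

### 3.1 Message-Passing Equilibrium

Each edge carries two bounded functions $V_{a\to r},V_{r\to a}:\mathcal X_r\to\mathbb R$. Following Moallemi and Van Roy (2011), define

$$
\begin{aligned}
(FV)_{a\to r}(\xi)&\triangleq\sup\Big\{u_a(\zeta)+\sum_{r'\in\mathcal R(a)\setminus r}V_{r'\to a}(\zeta_{r'}) : \zeta_r=\xi\Big\},\\
(FV)_{r\to a}(\xi)&\triangleq\sup\Big\{\sum_{a'\in\mathcal A(r)\setminus a}V_{a'\to r}(\zeta_{a'}) : \sum_{a'\in\mathcal A(r)\setminus a}\zeta_{a'}\le b_r-\xi\Big\},
\end{aligned}
$$

where each quantity ranges over its set $\mathcal X_r$. The operator $H$ subtracts from each message of $FV$ its value at $0$. A *message-passing equilibrium* is a solution of $V=HV$.

**Definition 1. (Support)** *An equilibrium $V$ supports a feasible allocation $x$ if each $x_{\mathcal R(a)}$ maximizes $u_a(\zeta)+\sum_rV_{r\to a}(\zeta_r)$, and each $x_{\mathcal A(r)}$ maximizes $\sum_aV_{a\to r}(\zeta_a)$ subject to capacity.*

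A *subsidy* $\varepsilon\ge0$ for $x$ adds $\varepsilon_a$ to $u_a$ at the single bundle $x_{\mathcal R(a)}$. We say that *messages support $x$ with subsidy $\varepsilon$* if an equilibrium of the subsidized problem supports $x$. For the original utilities, such messages satisfy the resource equations exactly. They satisfy the equations of activity $a$ to within $\varepsilon_a$, and manager $a$ can gain at most $\varepsilon_a$ by deviating.

We compare messages with a generous notion of prices: an arbitrary bounded function $\lambda_{ar}$ on each edge. *Prices support $x$* if each $x_{\mathcal R(a)}$ maximizes $u_a(\zeta)-\sum_r\lambda_{ar}(\zeta_r)$, and each $x_{\mathcal A(r)}$ maximizes $\sum_a\lambda_{ar}(\zeta_a)$ subject to capacity. Subsidies are defined as before. This notion includes ordinary shadow prices.

### 3.2 Transfer Trees

Fix a feasible $x$. A *transfer tree* is a finite tree of copies of vertices of $\mathcal D$, with a quantity on each edge, subject to three conditions:

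- Adjacent copies represent adjacent vertices.
- The neighbors of any one copy represent distinct vertices.
- The local vector of each resource copy respects its capacity.

Here the *local vector* $\zeta$ of a copy lists the quantities on its tree edges, and agrees with $x$ on its remaining edges in $\mathcal D$. The *gain* of the tree is the sum of $u_a(\zeta)-u_a(x_{\mathcal R(a)})$ over its activity copies. We call $x$ *tree-stable* if no transfer tree has positive gain.

**Theorem 1.** *A feasible allocation is supported by a message-passing equilibrium if and only if it is tree-stable.*

This rests on the computation tree of Wiberg (1996), and the "only if" part is the argument of Weiss and Freeman (2001). A transfer tree may wind around cycles and contain many copies of one activity. For this reason an optimal allocation need not be tree-stable.

Suppose that prices support $x$. Payments cancel on each tree edge, so the gain of a tree is a sum of changes in the managers' objectives, and none of these is positive. Hence *messages support whatever prices support, with the same subsidy*.

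## 4. Supporting Optimal Allocations

### 4.1 General Networks

A *fractional cycle cover* is a vector $y\ge0$ on the activities such that $\sum_{a\in C}y_a\ge1$ for every cycle $C$ of $\mathcal D$.

**Theorem 2.** *Let $y$ be a fractional cycle cover. Messages support every optimal allocation with the subsidy $\varepsilon_a=2(k+1)\kappa_ay_a$.*

In particular, if every cycle contains at least $g$ activities, then $\varepsilon_a=2(k+1)\kappa_a/g$ suffices. The bound does not depend on the size of the network or on how many activities share a resource.

### 4.2 Random Networks

Fix $k,d\ge2$. Give each of $n$ activities $k$ slots, one for each argument of its utility. Give each of $m=kn/d$ resources $d$ slots. A *random $(k,d)$-network* matches the two sets of slots uniformly at random, conditioned on having no parallel edges. The conditioning event has probability bounded away from zero (McKay, 1984).

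For $g=O(\log n)$, the expected number of activities on cycles with at most $g$ activities is $O((4kd)^g)$. Take $g$ to be a small multiple of $\log n$, and give weight $1$ to these activities and $1/g$ to the others. With high probability, this is a fractional cycle cover of total weight $O(n/\log n)$. Our main result improves on the resulting bound by a polynomial factor.

**Theorem 3.** *Fix $k,d,q\ge2$ and let $c\triangleq1/(64+8q)$. Choose any capacities and any $q$-level utilities with values in $[0,1]$, and then draw a random $(k,d)$-network. For large $n$, with probability at least $1-e^{-\sqrt n}$, messages support every optimal allocation that consists of levels, with total subsidy $O(n^{1-c})$. All but $O(n^{1-2c})$ activities receive $O(n^{-c})$. The constants and the threshold on $n$ depend only on $k,d,q$.*

We have not optimized $c$. The difficulty is that the relevant transfer trees have polynomial size, far beyond the scale at which the network is a tree. Moreover, the optimum depends on the whole network.

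The proof uses compression. A profitable transfer tree must wind around a cycle, since otherwise it would improve the optimum. We show that many such trees would let one predict many edges of the network from the remaining edges and a few bits of side information. A random network is very unlikely to allow this.

The proofs of Theorems 1–3 remain valid if each capacity constraint is replaced by the requirement that its edges carry equal symbols from a common finite alphabet. Resources then become variables, and activities become bounded factors. Thus, on a random regular factor graph with factors fixed in advance, every maximizing assignment is supported by a max-product fixed point after a total perturbation of $O(n^{1-c})$.

### 4.3 Equilibria Without Subsidies

Given an allocation $x$ and a set $P$ of activities, the *residual problem* is obtained by giving each activity in $P$ its bundle under $x$, removing it, and reducing the capacities accordingly.

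**Theorem 4.** *Fix $k,d,q\ge2$ and $\sigma\in(0,1]$, and let $c$ be as in Theorem 3. Choose any capacities and any menus of $q$ bundles. Let the values $z_{a,j}$, $j\ge1$, be independent and uniform on given subintervals of $[0,1]$ of length $\sigma$. Independently, draw a random $(k,d)$-network. With probability tending to one, there are a feasible allocation $x$ and a set $P$ of $O(n^{1-c/2})$ activities such that:*

1. *$U(x)\ge U^*-2|P|$, and $x$ is optimal for the residual problem.*
2. *The residual problem has a message-passing equilibrium that supports $x$ without subsidies.*
3. *Under this equilibrium, each remaining activity manager has a unique optimal menu item.*

This plays the role of Starr's theorem for thin markets. Apart from a vanishing fraction of exceptions, every manager optimizes exactly and every equilibrium equation holds exactly.

### 4.4 Messages Versus Prices

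Let $\tau^*$ be the least total weight of a fractional cycle cover. Let $\tau$ be the least number of activities that meet every cycle. Let $S_{\rm msg}$ be the supremum, over utilities with couplings at most $1$ and over their optimal allocations, of the infimal total subsidy that messages require. Define $S_{\rm price}$ in the same way.

**Theorem 5.** *For every network with positive capacities and at most $k$ resources per activity,*

$$
\tau^*/k\le S_{\rm msg}\le2(k+1)\tau^*,\qquad \tau\le S_{\rm price}\le(k+1)\tau .
$$

Removing an activity lowers the number of independent cycles by at most $k-1$. A random $(10,10)$-network therefore has $\tau\ge8n/9$, whereas $\tau^*=O(n/\log n)$ with high probability.

## 5. Message-Passing Algorithms

### 5.1 Convergence

Consider the iteration of Moallemi and Van Roy (2011),

$$
V:=(1-\gamma)V+\gamma HV. \tag{5.1}
$$

We initialize it from a feasible allocation $x$. Activity $a$ reports its utility as a function of $x_{ar}$, holding its other quantities at $x$ and subtracting the value at $0$. Each resource then replies according to $H$.

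**Theorem 6.** *Let $x$ be tree-stable. With this initialization, (5.1) converges pointwise to an equilibrium that supports $x$. This holds for every $\gamma\in(0,1]$, and for every schedule that updates each message infinitely often using current values.*

*Suppose further that each utility has range at most $\omega$. If every activity is offered an additional subsidy $\delta>0$, the synchronous iteration with $\gamma=1$ reaches its limit within $\lceil3+4\omega/\delta\rceil$ steps.*

### 5.2 Local Reallocation

Fix a fractional cycle cover $y$. The weight of a path is the sum of $y_a$ over its activities. Let $\mathcal B_r$ be the set of vertices reachable from resource $r$ by a path of weight less than $1/2$. This set induces a tree, as shown in Appendix B.

For a feasible $x'$ that differs from $x$ only at resources in $\mathcal B_r$, let $I$ be the set of edges on which they differ. For $\delta\ge0$, define

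$$
\Phi_r(x')\triangleq\sum_{a\in\mathcal B_r}\big[u_a(x'_{\mathcal R(a)})-u_a(x_{\mathcal R(a)})\big]+\sum_{\substack{(a,r')\in I\\ a\notin\mathcal B_r}}\big[s_{ar'}(x'_{ar'})-s_{ar'}(x_{ar'})-\kappa_a\big]-\delta|I| .
$$

Maximizing $\Phi_r$ is a problem on a tree, so message passing within $\mathcal B_r$ solves it exactly. By (2.2),

$$
U(x')-U(x)\ge\Phi_r(x')+\delta|I|. \tag{5.2}
$$

Consider the following block ascent. While some $r$ and $x'$ have $\Phi_r(x')>0$, replace $x$ by $x'$.

**Theorem 7.** *Let $\delta>0$. From any feasible $x^0$, this procedure stops after at most $(U^*-U(x^0))/\delta$ changes of individual quantities. The final allocation is at least as good as $x^0$, and messages support it with the subsidy $2(k+1)\kappa_ay_a+k\delta$.*

The final allocation need not be globally optimal. We do not know whether an efficient procedure can attain the smaller subsidy of Theorem 3.

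## 6. Network Rate Control

### 6.1 Strongly Correlated Instances

The experiments of Moallemi and Van Roy (2011) use random $(10,10)$-networks with $b_r=5$ and independent exponential values $z_a=w_a$ of mean $1$. With high probability, all values are at most $2\ln n$. Condition on the values, rescale, and apply Theorem 3 with $q=2$. With high probability, messages support the exact optimum with total subsidy $O(n^{79/80}\log n)$.

The optimal value is of order $n$, since all users with $w_a\le1/2$ can be served together. The conclusion is asymptotic, and says nothing about the small instances that they simulated.

### 6.2 Instances Where Prices Fail

Take a random $(10,2)$-network with $b_r=w_a=1$, and let the $z_a$ be independent and uniform on $[3/4,1]$. The served users form an independent set in a random $10$-regular multigraph. The expected number of independent sets of size $\alpha n$ is $e^{n(\varphi(\alpha)+o(1))}$ (Bollobás, 1981), where

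$$
\varphi(\alpha)=-\alpha\ln\alpha+9(1-\alpha)\ln(1-\alpha)-5(1-2\alpha)\ln(1-2\alpha).
$$

Since $\varphi(0.3)<-0.05$, with high probability $U^*\le0.3n$.

Suppose that prices support an allocation of a residual problem with subsidy $\varepsilon$. At least $n-11|P|$ remaining users share no link with $P$. Consider the deviation in which each such user takes its route with probability $1/2$, and all other users take nothing. Each link can offer the same marginal distributions by choosing one of its two users at random. Adding the managers' optimality inequalities cancels all payments, and gives

$$
0.3n+\sum_a\varepsilon_a\ge\tfrac38\,(n-11|P|).
$$

With no users removed, prices therefore need a subsidy of at least $0.075n$. With no subsidy, they need at least $n/55$ users removed. By Theorems 3 and 4, the corresponding figures for messages are $O(n^{79/80})$ and $O(n^{159/160})$.

## Appendix A. Proofs of Theorems 1 and 6

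Fix a feasible $x$. Let $g_a(\zeta)\triangleq u_a(\zeta)-u_a(x_{\mathcal R(a)})$. Let $g_r(\zeta)$ be $0$ if $\zeta$ respects the capacity of $r$, and $-\infty$ otherwise. Replacing $u_a$ by $g_a$ leaves $H$ unchanged. Both parts of $F$ then read

$$
(FV)_{v\to w}(\xi)=\sup\Big\{g_v(\zeta)+\sum_{w'\ne w}V_{w'\to v}(\zeta_{w'}):\zeta_w=\xi\Big\}.
$$

This operator is monotone and commutes with limits of increasing sequences. Adding constants to messages only adds constants to $FV$.

Let each message of $Q$ be $0$ at the quantity given by $x$, and $-\infty$ elsewhere. Set $W^t\triangleq F^tQ$. Since $Q\le FQ$, this sequence is increasing.

Unrolling the recursion shows that $W^t_{v\to w}(\xi)$ is the supremum of the gains of *branches* of depth less than $t$. A branch is like a transfer tree rooted at a copy of $v$, except that the root has no neighbor representing $w$ and has $w$-coordinate $\xi$. Similarly,

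$$
g_v(\zeta)+\sum_wW^t_{w\to v}(\zeta_w) \tag{A.1}
$$

is the supremum of the gains of transfer trees of depth at most $t$ whose root is a copy of $v$ with local vector $\zeta$. So $x$ is tree-stable exactly when (A.1) is nonpositive for all $v,\zeta,t$.

**Proof of Theorem 1.** Let $x$ be tree-stable. The messages $W^2$ are bounded below, because the activity messages in $W^1$ are bounded and a resource can give zero to its other activities. By (A.1), $W^{t+1}_{v\to w}+W^t_{w\to v}\le0$ for $t\ge2$. Hence $W^t$ increases to a bounded limit $W$, and $FW=W$.

At $x$, the two messages on an edge are nonnegative and have a nonpositive sum, so both vanish. Thus (A.1), with $W$ in place of $W^t$, is maximized at $x$. Subtracting from each message its value at $0$ gives an equilibrium that supports $x$.

Conversely, let an equilibrium $V$ support $x$, and shift each message to vanish at $x$. Support says that $g_v(\zeta)+\sum_wV_{w\to v}(\zeta_w)\le0$, with equality at $x$. So $FV$ also vanishes at $x$. As $FV-V$ is constant on each message, $FV=V$. Now $V\ge Q$ implies $V\ge W^t$ for all $t$, so (A.1) is nonpositive. ∎

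**Proof of Theorem 6.** Up to additive constants, we may run (5.1) with $F$ in place of $H$, starting from $V_{a\to r}=W^1_{a\to r}$ and $V_{r\to a}=W^2_{r\to a}$. Initially, $Q\le V\le FV$ and $V\le W$.

An update produces $V'$ with $V\le V'\le FV\le FV'$ and $V'\le W$. The iterates therefore increase to a limit. Every message is updated infinitely often, so this limit is a fixed point of $F$. It lies between $Q$ and $W$, and hence equals $W$.

For the second claim, consider a branch rooted at an activity. Delete the edges whose quantities agree with $x$. The components not containing the root are transfer trees with nonpositive gain, and can be discarded. Suppose that $N\ge2$ activity copies remain. All of them lose the additional subsidy.

Without that subsidy, the gain of the branch is at most $\omega$, since resetting the root's $w$-coordinate gives a transfer tree. With it, the gain is at most $\omega-\delta N$. The branch consisting of the root alone gains at least $-\omega-\delta$. So only $N\le N_0\triangleq\lfloor1+2\omega/\delta\rfloor$ matters, and such branches have depth less than $2N_0$. Thus $W^t=W$ for $t\ge2N_0+1$. The undamped iterates lie between $W^t$ and $W$. ∎

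Deleting unchanged edges also shows that tree-stability need only be checked on trees in which every edge is changed. In such a tree, every activity copy loses its subsidy. We use this below.

## Appendix B. Proofs of Theorems 2 and 7

Take a shortest-path spanning tree of $\mathcal B_r$ from $r$. Any further edge within $\mathcal B_r$ would close a cycle of weight less than $1/2+1/2$. So $\mathcal B_r$ induces a tree.

**Lemma 1.** *If $\Phi_r(x')\le0$ for all $r$ and $x'$, then $x$ is tree-stable under the subsidy $2(k+1)\kappa_ay_a+k\delta$.*

**Proof.** We use the shifting technique of Baker (1994). Let $T$ be a transfer tree with every edge changed, rooted at a resource copy. Let $Y(i)$ be the weight of the path from the root to copy $i$, including $i$. Draw $\theta$ uniformly from $(0,1/2]$. *Cut* a copy $i$ of activity $a$ if $(Y(i)-y_a,Y(i)]$ meets $\theta+\frac12\mathbb Z$. This has probability at most $2y_a$.

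Removing the cut copies leaves pieces. The top of each piece is a copy of some resource $r$, and every downward path in the piece has weight less than $1/2$. So the piece maps into $\mathcal B_r$. Paths in $T$ map to non-backtracking walks, and $\mathcal B_r$ is a tree. Hence the piece maps isomorphically onto an induced subtree.

Define $x'$ by giving each resource of the piece its local vector, and keeping $x$ elsewhere. This allocation is feasible. Each activity with a copy in the piece receives exactly that copy's local vector. Any other affected activity contributes to $\Phi_r(x')$ its separable terms, less at most $\kappa_a$ for each edge from the piece to one of its cut copies.

Sum the inequalities $\Phi_r(x')\le0$ over the pieces. Each edge of $T$ is counted once, at its resource copy. The term $h_a$ of a cut copy is omitted from this sum, and contributes at most $\kappa_a$ to the gain. Writing $a(i)$ for the activity represented by $i$,

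$$
\operatorname{gain}(T)\le\delta|E(T)|+\sum_{i\text{ cut}}(k+1)\kappa_{a(i)} .
$$

Take expectations, and note that each activity copy has at most $k$ edges. The gain is at most the subsidy lost. ∎

By (5.2), an optimal allocation satisfies the hypothesis of Lemma 1 with $\delta=0$. With Theorem 1, this proves Theorem 2. Also by (5.2), each step of the procedure in Section 5.2 increases $U$ by more than $\delta|I|$. The procedure therefore stops as claimed, and Lemma 1 applies to its output. This proves Theorem 7. ∎

## Appendix C. Proof of Theorem 3

Let $\Delta\triangleq\max(k,d)$ and $N\triangleq kn$. Set

$$
K\triangleq\lfloor n^c\rfloor,\qquad L\triangleq K^5,
$$

and let $M$ be an even integer in $[n/K^{15},\,n/K^{15}+2]$. Rounding the quantities of a transfer tree down to levels preserves feasibility and cannot lower its subsidized gain. So we consider only levels, and record each by its index in $\{0,\dots,q-1\}$. An index at a resource slot refers to the levels of the activity slot matched to it.

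### C.1 Fragments

Fix a feasible allocation $x$ that consists of levels. A *copy* of a vertex carries one index for each slot. For a resource, this vector must respect capacity.

A *fragment* is a graph on copies. Each of its edges joins two copies through slots that are matched in $\mathcal D$ and carry the same index. Each slot of a copy is used at most once. An unused slot is *loose* if its index differs from that of $x$. The *score* of a fragment is

$$
\sum_{\text{activity copies}}\big[u_a(\zeta)-u_a(x_{\mathcal R(a)})\big]-\#\{\text{loose slots}\}.
$$

A transfer tree is a fragment with no loose slots, and its score is its gain. The score of a fragment is at most its number of copies. Deleting $t$ edges lowers the total score by at most $2t$.

**Lemma 2.** *If $x$ is optimal and no vertex has two copies in a fragment, then the score of the fragment is nonpositive.*

**Proof.** Give each resource that has a copy the vector of that copy, and keep $x$ elsewhere. The result $x'$ is feasible. Compare the bundle of an activity under $x'$ with the vector of its copy, or with its bundle under $x$ if it has no copy. These can differ on an edge of $\mathcal D$ only if one end of that edge is a loose slot. Each loose slot thus affects one activity, by at most $1$. Hence $U(x')-U(x)$ is at least the score. ∎

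**Lemma 3.** *Let a graph have $\nu$ vertices, degrees at most $\Delta$, and at most one cycle in each component. For any integer $\ell\ge1$, deleting at most $(\Delta+1)\nu/\ell$ edges leaves components with at most $\ell$ vertices each.*

**Proof.** Turn each component with more than $\ell$ vertices into a rooted tree. This deletes at most $\nu/\ell$ edges. Repeatedly take a deepest vertex whose subtree has more than $\ell$ vertices, and delete its edges. Each step deletes at most $\Delta$ edges and moves more than $\ell$ vertices into small components. ∎

### C.2 From Packings to Subsidies

Call a fragment *profitable* if it is a tree with at most $K$ copies and has score greater than $1/K$. Take a maximal family of profitable fragments such that no vertex of $\mathcal D$ has copies in two of them. Let $J(x)$ be its size.

Let $P_0$ consist of the activities that are represented in the family, or are adjacent to a represented resource. Then $|P_0|\le dKJ(x)$. Every profitable fragment shares a vertex with the family, is connected, and contains an activity copy. It therefore contains a copy of a member of $P_0$.

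Consider a transfer tree with every edge changed. Suppose it has $A\ge1$ activity copies, of which $A_0$ represent members of $P_0$. It has at most $(k+1)A$ copies in all. By Lemma 3, deleting $t=O(A/K)$ edges splits it into $t+1$ fragments with at most $K$ copies each. At most $A_0$ of these are profitable. Its gain is therefore at most

$$
2t+(t+1)/K+KA_0=O(A/K)+KA_0 .
$$

By Theorem 1, messages support $x$ with the subsidy $\varepsilon_a=O(1/K)+K\mathbb I_{\{a\in P_0\}}$. It remains to show that, with the stated probability,

$$
J(x)=O(n/K^3)\quad\text{for every optimal }x\text{ that consists of levels}. \tag{C.1}
$$

### C.3 A Canonical Fragment

We replace the packing by an object whose validity can be checked with little information on each edge. A *configuration* gives each vertex a base vector of indices and an ordered list of at most $K$ copies. Each copy has a vector of indices. Each of its slots is marked *in*, *out*, or *unused*, and at most one is marked *in*. The set of configurations does not depend on the matching.

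The *label* of a slot of a vertex records its base index. It also records, for each index, how many copies carry that index in this slot with the mark *in*, and how many with the mark *out*. There are at most $\Lambda\triangleq q(K+1)^{2q}$ labels.

A configuration is *valid* for a matching $G$ if two conditions hold:

- (i) The base vector and all copies at each resource respect its capacity.
- (ii) Matched slots have the same base index. For each index, the number of *in* marks at either slot equals the number of *out* marks at the other.

The base vectors of a valid configuration form a feasible allocation. Pairing the marks on each edge in list order gives a fragment relative to that allocation. Every copy has in-degree at most one, so each component has at most one cycle.

The utility of the allocation and the score of the fragment can both be read from the configuration without knowing $G$. Fix a total order on all configurations, first by utility, then by score, and then arbitrarily. Let $\mathcal C(G)$ be the greatest valid configuration, and let $\Gamma$ be its fragment. Its base allocation is optimal.

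For any optimal $x$ that consists of levels, the family in C.2 gives a valid configuration, once each tree is oriented away from a root. Hence

$$
\operatorname{score}(\Gamma)\ge J(x)/K. \tag{C.2}
$$

A *loop* is a path in $\Gamma$ whose two ends are distinct copies of one vertex, and in which no other vertex is repeated. Since $\mathcal D$ has no parallel edges, the image of a loop is a cycle of $\mathcal D$. Call $G$ *bad* if $\Gamma$ has $M$ loops with pairwise vertex-disjoint images.

Suppose that $G$ is not bad. The fragment $\Gamma$ has at most $K(n+m)$ copies. By Lemma 3, deleting $O(Kn/L)$ edges splits it into connected parts with at most $L$ copies each. A part with no repeated vertex has nonpositive score, by Lemma 2. Every other part contains a loop, namely a shortest path between two copies of a common vertex.

The image of a part meets the images of at most $KL$ parts, counting itself. So fewer than $MKL$ parts contain a repeated vertex, since otherwise a greedy choice would give $M$ disjoint images. Therefore

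$$
\operatorname{score}(\Gamma)\le O(Kn/L)+MKL^2=O(n/K^4).
$$

With (C.2), this gives (C.1).

### C.4 Bad Networks Are Compressible

Let $G$ be bad, and choose $M$ loops with disjoint images. From each image, remove the edge of $\mathcal D$ that lies under the last edge of the loop. Call the $2M$ slots of the removed edges *exposed*. Record the following data:

1. The exposed slots and the matching of all other slots. There are $\binom NM^2(N-M)!$ possibilities.
2. The labels of $\mathcal C(G)$ at the exposed slots. There are at most $\Lambda^{2M}$ possibilities.
3. The set of feasible index vectors of each resource with an exposed slot. There are at most $2^{q^dM}$ possibilities.

These data determine $\mathcal C(G)$. Indeed, they determine the feasible vectors of every resource. Consider the configurations that satisfy (i), satisfy (ii) on the retained edges, and have the recorded labels at the exposed slots. Each is valid for $G$, and $\mathcal C(G)$ is among them. So $\mathcal C(G)$ is the greatest of them.

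The data therefore determine the graph $\Gamma^-$ obtained from $\Gamma$ by deleting all edges that lie over removed edges. Each chosen loop, without its last edge, is a path in $\Gamma^-$. It joins copies of the two ends of its removed edge. These $M$ paths are disjoint.

Apply Lemma 3 to $\Gamma^-$, by a fixed deterministic rule, with

$$
\ell\triangleq\lceil2(\Delta+1)K(n+m)/M\rceil .
$$

At most $M/2$ edges are deleted, so at least $M/2$ of the paths survive. For the removed edge $(a,r)$ of a surviving path, $a$ and $r$ have copies in the same part. Given $a$, this leaves at most $K\ell$ candidates for $r$, and $dK\ell$ candidates for its slot.

To finish describing $G$, name $M/2$ of the exposed activity slots that belong to such edges. Give their partners from these candidate lists, and then match the remaining exposed slots. This can be done in at most $2^M(dK\ell)^{M/2}M^{M/2}$ ways.

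There are $N!$ matchings in all, and

$$
\binom NM^2\frac{(N-M)!}{N!}=\frac1{M!}\binom NM\le\Big(\frac{e^2N}{M^2}\Big)^M .
$$

So the fraction of matchings that have no parallel edges and are bad is at most

$$
\Big[\frac{e^2N}{M^2}\cdot\Lambda^2\cdot2^{q^d+1}\cdot(dK\ell M)^{1/2}\Big]^M .
$$

Here $N/M^2=O(K^{30}/n)$, $\Lambda^2=O(K^{4q})$, and $(dK\ell M)^{1/2}=O(K\sqrt n)$. The bracket is thus $O(K^{31+4q}/\sqrt n)$. This is $O(1/K)$, because $K^{32+4q}\le\sqrt n$.

Finally, $M\ge\sqrt n$, and conditioning on the absence of parallel edges costs a constant factor. For large $n$, the network is bad with probability at most $e^{-\sqrt n}$. ∎

## Appendix D. Proof of Theorem 4

We show that the values for which a suitable exact equilibrium exists occupy a set that is not too small. Concentration then places almost every instance close to this set.

Write the values as $z=v+\sigma\theta$, where $\theta$ is uniform on $[0,1]^{(q-1)n}$. Let $\epsilon=\Theta(n^{-c})$ bound the small subsidies in Theorem 3. Put $\eta\triangleq4\epsilon/\sigma$, which is at most $1/2$ for large $n$. Define

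$$
z^\circ(\theta)\triangleq v+\sigma\big((1-\eta)\theta+\eta/2\big).
$$

Call $\theta$ *good* for a network if the conclusion of Theorem 3 holds for the values $z^\circ(\theta)$. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-\sqrt n}$ the good points have volume at least $1/2$. Fix such a network.

**A large set of instances.** A *selection* picks one menu item per activity so that the resulting allocation is feasible. Let $(j_a)$ be the first optimal selection for $z^\circ(\theta)$ in a fixed order, and let $x$ be its allocation. Define

$$
\Psi(\theta)_{a,j}\triangleq(1-\eta)\theta_{a,j}+\eta\,\mathbb I_{\{j=j_a\}},\qquad z'\triangleq v+\sigma\Psi(\theta).
$$

Relative to $z^\circ$, selected non-null items rise by $2\epsilon$ and the other non-null items fall by $2\epsilon$. So each selected item improves by at least $2\epsilon$ against every other item of its menu.

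The selection is therefore the unique optimum for $z'$. It can be recovered from $\Psi(\theta)$, so $\Psi$ is injective. The map $\Psi$ is piecewise affine, with Jacobian $(1-\eta)^{(q-1)n}$. Hence the image of the good points contains a compact set $\mathcal S$ of volume at least $\frac13e^{-2q\eta n}$.

**Concentration.** Let $f$ be the least number of activities whose values must be changed to move the true instance into $\mathcal S$. Changing one activity changes $f$ by at most one. By the bounded differences inequality (McDiarmid, 1989), each tail of $f-\mathsf Ef$ beyond $t$ has probability at most $e^{-2t^2/n}$.

Since $f=0$ on $\mathcal S$, the lower tail gives $\mathsf Ef=O(n\sqrt\eta)$. The upper tail then gives $f=O(n\sqrt\eta)$ with probability at least $1-e^{-2\eta n}$.

On this event, the true values $z$ agree with some $z'$ as above outside a set $P_1$ of $O(n^{1-c/2})$ activities. Take the corresponding $z^\circ$ and $x$. Let $P$ be the union of $P_1$ and the exceptional set of Theorem 3 for $(z^\circ,x)$. The allocation $x$ is optimal for $z'$, and $z=z'$ outside $P$. This gives claim 1.

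**Exact support.** A transfer tree of the residual problem is a transfer tree of the full problem with no copies of members of $P$. Under $z^\circ$, its gain is therefore at most $\epsilon$ per changed activity copy.

In such a tree, let each activity copy choose an item that attains its utility under $z'$. If it chooses $j_a$, reset its bundle to $x_{\mathcal R(a)}$. This lowers consumption and leaves the gain under $z'$ unchanged. Let $A$ be the number of other activity copies.

By optimality of the selection, the utility of $x_{\mathcal R(a)}$ is the value of item $j_a$ under both $z^\circ$ and $z'$. Each of the $A$ copies thus gains at least $2\epsilon$ less under $z'$ than under $z^\circ$. The gain of the tree under $z'$ is at most $\epsilon A-2\epsilon A=-\epsilon A$.

So $x$ is tree-stable in the residual problem, and claim 2 follows from Theorem 1. Moreover, (A.1) is at most $-\epsilon$ at any bundle whose utility is attained by an item other than $j_a$. The same holds for the limit $W$, which gives claim 3. ∎

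## Appendix E. Proof of Theorem 5

**Upper bounds.** The bound for messages is Theorem 2. For prices, let $x$ be optimal, and let $P$ be a set of $\tau$ activities that meets every cycle. Split each $a\in P$ into one activity per edge, with utility $s_{ar}(\xi)-\mathbb I_{\{\xi\ne x_{ar}\}}$. The new graph is a forest. No change from $x$ gains more in the new problem than in the old one, so $x$ remains optimal.

Root each tree, and compute the dynamic programming messages toward the roots. Set $\lambda_{ar}=V_{a\to r}$ if $r$ is the parent of $a$, and $\lambda_{ar}=-V_{r\to a}$ otherwise. The objective of each non-root manager has supremum $0$, and the suprema at the roots sum to the optimal value. The objectives at $x$ have the same sum, so these prices support $x$.

After the split activities are reassembled, each can gain at most $k+1$ by deviating. A total subsidy of $(k+1)\tau$ suffices.

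**An encoding device.** For the lower bounds, utilities ignore resources with only one activity, and we omit those resources. Give each edge a finite set of *permitted* quantities close to $b_r/|\mathcal A(r)|$. Let $\lfloor\xi\rfloor$ be the largest permitted quantity not exceeding $\xi$, or $0$ if there is none.

Put $s_{ar}(\xi)=\mu\lfloor\xi\rfloor$, and let $h_a\in[0,1]$ depend only on the rounded quantities. Call an allocation *exact* if these sum to $b_r$ at every resource. For large $\mu$, every exact allocation is better than every feasible allocation that is not exact. Exact allocations use only permitted quantities, and their separable terms sum to $\mu\sum_rb_r$. Below, the offsets $\rho$ are small positive numbers that are linearly independent over $\mathbb Q$.

**Lower bound for prices.** We use permutation constraints, as in unique games (Khot, 2002). Labels are vectors $\ell\in\mathbb Z_2^{E(\mathcal D)}$. On edge $(a,r)$, label $\ell$ is the quantity $b_r/|\mathcal A(r)|+\rho_\ell$, except that one designated activity at each resource has the offset $-(|\mathcal A(r)|-1)\rho_\ell$. Exactness means that all edges at each resource $r$ carry one label $\ell_r$.

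Let $h_a=1$ if adding the unit vector of $(a,r)$ to the label on $(a,r)$ gives the same vector for every $r\in\mathcal R(a)$. Let $h_a=0$ otherwise. In an exact allocation, $h_a$ cannot equal $1$ all around a cycle: summing the conditions would make the indicator vector of the cycle zero. Thus $U^*\le\mu\sum_rb_r+n-\tau$.

Let each resource deviate to a uniformly random common label. Let each activity deviate to a uniformly random label vector with $h_a=1$. Both induce the uniform distribution on every edge. Suppose that prices support $x$ with subsidy $\varepsilon$. Adding the expected optimality inequalities gives

$$
U(x)+\sum_a\varepsilon_a\ge\mu\sum_rb_r+n .
$$

Hence $\sum_a\varepsilon_a\ge\tau$.

**Lower bound for messages.** Label $0$ is the quantity $b_r/|\mathcal A(r)|$. For each cycle $C$ and each $j\in\{0,1\}$, the edges of $C$ have a further label $(C,j)$. At each resource of $C$, it has offset $+\rho_{C,j}$ on one edge of $C$ and $-\rho_{C,j}$ on the other. Exactness means that, at every resource, these two edges carry $(C,j)$ together or not at all.

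Mark one activity on each cycle, and let $|C|$ be the number of activities on $C$. Call $a$ *$C$-consistent* if its two edges in $C$ carry $(C,j)$ and $(C,j')$, its other edges carry $0$, and $j\ne j'$ exactly when $a$ is the marked activity of $C$. Set

$$
h_a=\begin{cases}\frac12&\text{if all its labels are }0,\\[2pt] \frac12+\frac1{k|C|}&\text{if }a\text{ is }C\text{-consistent},\\[2pt] 0&\text{otherwise.}\end{cases}
$$

The allocation $x$ with all labels $0$ is optimal. To see this, take any exact allocation. By parity, the activities of a cycle $C$ cannot all be $C$-consistent. Each maximal run of $C$-consistent activities gains less than $1/k$. It ends in two edges that lead to activities with $h_a=0$, and no edge ends two runs. So there are at most $k/2$ runs for each activity with $h_a=0$. Each such activity loses $1/2$, which offsets the gain.

Now wind a path $t$ times around $C$, with an activity copy at each end, and switch $j$ at each passage through the marked activity. This is a transfer tree. Its $t|C|$ interior activity copies are $C$-consistent, and its separable terms cancel. Under a subsidy $\varepsilon$, its gain is

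$$
t\Big(\frac1k-\sum_{a\in C}\varepsilon_a\Big)-O(1).
$$

If messages support $x$, Theorem 1 forces $\sum_{a\in C}\varepsilon_a\ge1/k$ for every cycle $C$. Thus $k\varepsilon$ is a fractional cycle cover, and $\sum_a\varepsilon_a\ge\tau^*/k$. ∎
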